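# Can the Correct Definition of Finite Elasticity Be Weakened?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Motoki and Shinohara repaired Wright's definition of finite elasticity so that it implies inferability from positive data and is preserved by unions. We ask whether a weaker repair would serve as well for indexed families of recursive languages over at least two symbols. If only unions are considered, it would: one such repair lies strictly between the two definitions, and no repair is the weakest. The answer changes when we also require preservation under intersection, concatenation, Kleene star, and closing a class under finite intersections. Then there is a weakest weakening of finite elasticity, which forbids only the arithmetical witnesses of infinite elasticity. If the condition must moreover be invariant under renaming words, the weakest one is exactly the definition of Motoki and Shinohara.

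## 1. Preliminaries

We fix a finite alphabet $\Sigma$ containing the symbols $0$ and $1$, and list the words of $\Sigma^*$ as $u_0,u_1,\ldots$ in length-lexicographic order. A *class* is a nonempty set of languages that can be listed as an indexed family of recursive languages. *Inferable* means identifiable in the limit from positive data by an effective procedure, in the sense of Gold [4]. None of our arguments depends on the indexing chosen for a class.

A finite set $F\subseteq L$ is a *finite tell-tale* of $L$ in $C$ if no $L'\in C$ satisfies $F\subseteq L'\subsetneq L$.

**THEOREM 1** [2] A class $L_1,L_2,\ldots$ is inferable if and only if a finite tell-tale of $L_i$ can be enumerated effectively from $i$.

**DEFINITION** [13] An infinite sequence of words $w_0,w_1,\ldots$ is *elastic* for $C$ if for each $n\ge1$ there is $L_n\in C$ with
$$\{w_0,\ldots,w_{n-1}\}\subseteq L_n \quad\text{and}\quad w_n\notin L_n .$$
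A class with no elastic sequence has *finite elasticity*.

The words of an elastic sequence are distinct, and its infinite subsequences are elastic. Indexes of suitable $L_n$ can be found from the words by search.

Wright's original definition [15] forbade only the case in which each $L_n$ omits all of $w_n,w_{n+1},\ldots$. Every class of cofinite languages passes that test. Motoki and Shinohara [13] observed that the class consisting of $\Sigma^*$ and all $\Sigma^*-\{w\}$ is nevertheless not inferable, and they proved that the definition above does imply inferability.

A class has *finite thickness* [2] if each word belongs to only finitely many of its languages. This implies finite elasticity. Examples are the finite classes and the class $T$ of all *tails* $T_t=\{u_i\mid i\ge t\}$, $t\ge 0$.

We use five operations on classes:
$$C\vee D=\{L\cup M\},\qquad C\wedge D=\{L\cap M\},\qquad C\cdot D=\{LM\},\qquad C^*=\{L^*\},$$
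$$C^\cap=\{L_1\cap\cdots\cap L_k\mid k\ge1\},$$
where $L,L_1,\ldots,L_k$ range over $C$ and $M$ ranges over $D$. All of them preserve finite elasticity. For the first this is Wright's union theorem [13, 15], for the next three it is due to Moriyama and Sato [12], and for the last it is immediate. Kanazawa [9] and Akama [1] extended these results to finite-valued relations and monotone continuous maps.

These theorems show that the repaired definition is sufficient for its purposes. We ask whether it is also necessary.

**DEFINITION** A *condition* is a collection $P$ of classes. A larger collection is a *weaker* condition. We call $P$ *correct* if

1. every class of finite thickness belongs to $P$,
2. every class in $P$ is inferable, and
3. $P$ is closed under $\vee$.

A *weakening of finite elasticity* is a correct condition that contains all classes of finite elasticity. A condition is *fully closed* if it is closed under all five operations. It is *structural* if $\pi(C)\in P$ whenever $C\in P$, $\pi$ is any permutation of $\Sigma^*$, and $\pi(C)=\{\pi(L)\mid L\in C\}$ is again a class.

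Thus a structural condition depends only on the pattern of membership, and not on the names of words. Finite thickness and both definitions of finite elasticity are structural. Our results are as follows.

| Weakenings considered | Closed under $\vee$ | Fully closed |
|---|---|---|
| All | None is the weakest (Theorem 5). | The weakest is "no arithmetical elastic sequence" (Theorem 12). |
| Structural | One lies strictly between the two definitions (Theorem 4). | Finite elasticity is the only one (Theorem 11). |

The closest necessity result we know is that of Kobayashi and Yokomori [10], who relate finite elasticity to approximate identification of arbitrary, possibly nonrecursive, targets. Jain, Martin and Stephan [7] study automatic classes that remain learnable under all of a family of translations. In our question every class must be an indexed family, while its elastic sequences may all be far from recursive. This is the main difficulty.

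## 2. Recursive and Arithmetical Elastic Sequences

Let $K$ be any set of words. A finite $F\subseteq K$ is *characteristic* for $K$ in $C$ if every language of $C$ containing $F$ contains $K$. The connection between such sets and finite elasticity is known [10]. Parts (a) and (b) below are what the procedure in [13] actually proves.

**LEMMA 2**

(a) If $K$ has no characteristic set in $C$, then $C$ has an elastic sequence recursive in $K$.

(b) A class with no recursive elastic sequence is inferable.

(c) A class satisfying a correct condition has no recursive elastic sequence.

*Proof.* Start with $F=\emptyset$. Repeatedly search for $L\in C$ and $w\in K-L$ with $F\subseteq L$, output $w$, and add $w$ to $F$. A search succeeds exactly when $F$ is not characteristic for $K$. If all searches succeed, the outputs form an elastic sequence. This proves (a).

If $C$ has no recursive elastic sequence and $K\in C$, there are only finitely many outputs. They form a characteristic set, and hence a finite tell-tale, of $K$. Theorem 1 gives (b).

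For (c), suppose $C$ has a recursive elastic sequence. Pass to a recursive subsequence $w_0,w_1,\ldots$ of increasing lengths, with witnesses $L_n$. The set $R=\Sigma^*-\{w_0,w_1,\ldots\}$ is recursive. Every finite set of words is contained in $L_n\cup R$ for some $n$, and $L_n\cup R\ne\Sigma^*$. So $\Sigma^*$ has no finite tell-tale in $C\vee\{R,\Sigma^*\}$. But any correct condition containing $C$ contains this class. □

**DEFINITION** A class has *arithmetically finite elasticity* if it has no arithmetical elastic sequence, that is, none recursive in $\emptyset^{(n)}$ for any $n$.

This is strictly weaker than finite elasticity. Harrison [5] showed that some recursive linear order has an infinite descending sequence but no hyperarithmetical one. Take such an order $\prec$ on $\Sigma^*$, and let
$$H=\bigl\{\{x\mid x\succ a\}\bigm| a\in\Sigma^*\bigr\}.$$
The elastic sequences for $H$ are exactly the descending sequences of $\prec$.

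**LEMMA 3** Finite elasticity and arithmetically finite elasticity are both correct and fully closed.

*Proof.* By Lemma 2(b), only the closure needs proof. We show that an elastic sequence $(w_n)$ for the result of an operation yields an elastic sequence, arithmetical in $(w_n)$, for one of the operands. For $C^\cap$ the same sequence works, since one of the intersected languages omits $w_n$.

Write any of the other four operations as $L\circ M$, where the star ignores $M$. It is monotone in $L$ and $M$. Whether $w\in L\circ M$ depends only on the words of $L$ and $M$ of length at most $|w|$.

Let $L_n\circ M_n$ be witnesses for $(w_n)$, with $L_n\in C$ and $M_n\in D$ found by search. Let $(K,K')$ be the lexicographically first cluster point of the pairs $(L_n,M_n)$. Thus, on any finite set of words, infinitely many of the pairs agree with $(K,K')$. This cluster point is arithmetical in $(w_n)$.

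Since $w_k\in L_n\circ M_n$ for all $n>k$, every $w_k$ belongs to $K\circ K'$. By monotonicity, no $n\ge1$ satisfies both $K\subseteq L_n$ and $K'\subseteq M_n$. However, any finite $F\subseteq K$ and $F'\subseteq K'$ satisfy $F\subseteq L_n$ and $F'\subseteq M_n$ for some $n\ge1$. Hence $K$ has no characteristic set in $C$, or $K'$ has none in $D$. Now apply Lemma 2(a). □

## 3. Two Counterexamples

Unions alone do not single out finite elasticity, even among structural conditions. Our first example readmits some of the classes of cofinite languages that the repair excluded.

**THEOREM 4** Let $P_0$ consist of the classes of finite elasticity, together with the classes of cofinite languages that have arithmetically finite elasticity. Then $P_0$ is correct and structural. It is strictly weaker than finite elasticity and strictly stronger than Wright's original condition.

*Proof.* The union of a cofinite language with any language is cofinite, so $P_0$ is correct by Lemma 3. It implies Wright's condition, and it excludes the counterexample of [13].

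The class $H\vee T$ belongs to $P_0$ by Lemma 3. Choose an elastic sequence $w_n=u_{i_n}$ for $H$ with $i_0<i_1<\cdots$ and witnesses $L_n$. The languages $L_n\cup T_{i_n+1}$ show that it is elastic for $H\vee T$. So $P_0$ is strictly weaker than finite elasticity.

It remains to show that $P_0$ is structural. This is clear for its classes of finite elasticity. Let $C$ be a class of cofinite languages with arithmetically finite elasticity. For each word $w$ omitted by some language of $C$, put
$$h(w)=\min\{\,|\Sigma^*-L| \;:\; L\in C,\ w\notin L\,\}.$$
This partial function is arithmetical.

We claim that $h$ takes each value only finitely often. Otherwise there are distinct words $v_n$ and languages $L_n\in C$ such that $v_n\notin L_n$ and every $L_n$ omits exactly $m$ words. A cluster point $K$ of the $L_n$ omits at most $m$ words. So $K$ is recursive and contains almost all $v_n$. Every finite $F\subseteq K$ is contained in infinitely many $L_n$, and for one of these $v_n\in K-L_n$. By Lemma 2(a), $C$ has a recursive elastic sequence, a contradiction.

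Suppose now that a class $C'=\pi(C)$ has an arithmetical elastic sequence $(w'_n)$. After dropping the first term, we may assume that each term is omitted by some language of $C'$. Define $h'$ for $C'$ as above. It is arithmetical, and $h'(\pi(w))=h(w)$.

Consider the tree of all finite sequences $(x_0,\ldots,x_n)$ such that

- $h(x_k)=h'(w'_k)$ for $0\le k\le n$, and
- for $1\le k\le n$, some language of $C$ contains $x_0,\ldots,x_{k-1}$ and omits $x_k$.

This tree is arithmetical, and it is finitely branching by the claim. It is infinite, because $(\pi^{-1}(w'_n))$ is a path. Always moving to the first child with infinitely many descendants gives an arithmetical path. That path is elastic for $C$, a contradiction. Since the languages of $C'$ are cofinite, $C'\in P_0$. □

Our second example splits the counterexample of [13] into two parts, either of which can be admitted without the other.

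**THEOREM 5** There are two weakenings of finite elasticity that are not both contained in any correct condition. Hence there is no weakest correct condition, and no weakest weakening of finite elasticity.

*Proof.* By a theorem of Tennenbaum (see [14, Chapter 16]), there is a recursive linear order $\prec$ on $\Sigma^*$ of type $\omega+\omega^*$ in which neither part contains an infinite recursively enumerable set. Let $C$ consist of the sets $\{x\mid x\prec a\}$, and let $D$ consist of the sets $\{x\mid x\succ a\}$. Then $C\vee D$ contains $\Sigma^*$ and all $\Sigma^*-\{a\}$, so it is not inferable.

Let $P_C$ consist of the classes $E$ and $C\vee E$, where $E$ has finite elasticity. It contains $C=C\vee\{\emptyset\}$. It is closed under $\vee$ by Lemma 3 and the equation $C\vee C=C$.

Suppose $C\vee E$ has a recursive elastic sequence $(w_n)$ with witnesses $L_n\cup M_n$, where $L_n\in C$ and $M_n\in E$. Infinitely many $w_n$ lie in the $\omega^*$ part, since otherwise the $\omega$ part would contain an infinite recursively enumerable set. So there is a descending subsequence.

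For positions $k<n$ of this subsequence, $w_k\succ w_n$ and $w_n\notin L_n$ imply $w_k\notin L_n$. Hence $w_k\in M_n$, while $w_n\notin M_n$. The subsequence is therefore elastic for $E$, a contradiction.

By Lemma 2(b), $P_C$ is correct. The symmetric condition $P_D$ is correct as well. A correct condition containing both would contain $C\vee D$. □

## 4. Linear Orders Obtained from a Class

In this section $P$ is a fully closed correct condition. We show that the five operations can turn a class into a linear order, and can then exponentiate that order.

Let $B$ be an infinite recursively enumerable set of finite objects, called *items*. A family $\mathcal A$ of subsets of $B$ is *available* if
$$\mathcal A=\{e^{-1}(L)\mid L\in C\}$$
for some $C\in P$ and some recursive map $e:B\to\Sigma^*$. Every class in $P$ is available, in particular $T$.

A *positive formula* about a set $A\subseteq B$ is built from *true*, *false* and statements "$b\in A$" by finitely many uses of *and* and *or*.

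**LEMMA 6** Let $\mathcal A$ and $\mathcal A'$ be available. Then the following families are available:

(a) the family $\mathcal A^\cap$ of finite intersections;

(b) the family $\mathcal A\oplus\mathcal A'$ of disjoint unions $A\sqcup A'$, where $A\in\mathcal A$ and $A'\in\mathcal A'$;

(c) the family of sets $\{d\in B'\mid \varphi_d(A)\}$, $A\in\mathcal A$, where $B'$ is a set of items and $\varphi_d$ is a positive formula computable from $d$.

In (c), the map witnessing availability can be chosen injective with recursive range.

*Proof.* Let $(C,e)$ and $(C',e')$ witness availability of $\mathcal A$ and $\mathcal A'$. For (a), use $C^\cap$ and $e$. For (b), use the languages $0L\cup1L'$, and send the two kinds of items to $0e(b)$ and $1e'(b')$.

For (c), write $[u]=0^{|u|}1u$. The set $Z=\{[u]\mid u\in\Sigma^*\}$ is a recursive prefix code, so words of $Z^*$ factor uniquely over $Z$. For a language $L$, put
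$$[L]=(0^*1L)\cap Z=\{[u]\mid u\in L\},\qquad \widehat L=Z^*\,\bigl[\,[L]^*\,\bigr]\,Z^* .$$
The class $\{\widehat L\mid L\in C\}$ is obtained from $C$ and classes with one member by our operations, so it belongs to $P$.

List $B'$ recursively without repetition as $d_0,d_1,\ldots$. Write $\varphi_{d_n}$ as a disjunction of $m\ge0$ conjunctions. Represent a conjunction of the statements about $b_1,\ldots,b_k$, $k\ge0$, by the word $[e(b_1)]\cdots[e(b_k)]$. By unique factorization, this word lies in $[L]^*$ exactly when the conjunction holds for $e^{-1}(L)$.

Let $v_1,\ldots,v_m$ represent the conjunctions of $\varphi_{d_n}$, and put
$$\widehat e(d_n)=[0^{n+1}]\,[v_1]\cdots[v_m].$$
The word $0^{n+1}$ is never in $[L]^*$. By unique factorization again, $\widehat e(d_n)\in\widehat L$ exactly when some $v_j\in[L]^*$, that is, when $\varphi_{d_n}(e^{-1}(L))$ holds. The first factor determines $n$, so $\widehat e$ is injective and has recursive range. □

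By an *order* we mean a set of items $\Lambda$ with a linear order that is decidable on $\Lambda$. The *row* of $a\in\Lambda$ is
$$\{(<,x)\mid a<x\}\ \cup\ \{(\le,x)\mid a\le x\}.$$
We call $\Lambda$ *available* if its family of rows, over the items $\{<,\le\}\times\Lambda$, is available. Descending sequences are always infinite and strictly descending.

**LEMMA 7** An available order has no recursive descending sequence.

*Proof.* Let $(C,e)$ witness availability, and let $a_0>a_1>\cdots$ be recursive. The row of $a_n$ contains $(<,a_k)$ exactly when $k<n$. Hence the words $e(<,a_k)$ form a recursive elastic sequence for $C$, contrary to Lemma 2(c). □

Let $\Theta$ be an order or a finite linear order. We compare finite sequences over $\Theta$ lexicographically, a proper prefix being smaller. Equivalently, we pad every sequence with a new least symbol $\bot$ and compare at the first difference.

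The *profile* of a finite sequence $v$ is the set of true statements "$v_i<x$" and "$v_i\le x$" about its padded form, where $i\ge0$ and $x\in\Theta\cup\{\bot\}$. These statements are regarded as items $(i,<,x)$ and $(i,\le,x)$.

**LEMMA 8** Let $V$ be an infinite recursively enumerable set of finite sequences over $\Theta$. If the family of their profiles is available, then $V$ is an available order.

*Proof.* Let $y\in V$ have length $m$. For $v\in V$,
$$v<y\iff \text{for some } i<m,\ \ v_i<y_i \text{ and } v_j\le y_j \text{ for all } j<i,$$
$$v\le y\iff v<y,\ \text{ or } v_j\le y_j\text{ for all } j\le m .$$
In the second line $y_m=\bot$. The right sides are positive formulas about the profile of $v$, computable from $y$. Apply Lemma 6(c). □

**LEMMA 9** For each $C\in P$ there is an available order $\Lambda$ with the following property. If $(w_n)$ is elastic for $C$, then $\Lambda$ has a descending sequence arithmetical in $(w_n)$.

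*Proof.* Let $\Theta=\{\mathrm{in}<\mathrm{out}\}$. For a set of words $K$ and $t\ge0$, let $v(K,t)$ be the sequence of length $t$ whose entry $i$ is $\mathrm{in}$ if $u_i\in K$, and $\mathrm{out}$ otherwise. Put
$$\Lambda=\{v(K,t)\mid K\in C^\cap,\ t\ge0\}.$$
This set is infinite and recursively enumerable. For $v=v(K,t)$,
$$v_i\le\bot\iff v_i<\mathrm{in}\iff u_i\in T_t,$$
$$v_i\le\mathrm{in}\iff v_i<\mathrm{out}\iff u_i\in T_t\text{ or }u_i\in K.$$
Also $v_i<\bot$ is always false, and $v_i\le\mathrm{out}$ is always true. So the profiles are obtained from $C^\cap\oplus T$ by positive formulas. By Lemmas 6 and 8, $\Lambda$ is available.

Let $L_n$ be witnesses for $(w_n)$ found by search, and put $K_n=\bigcap_{j\ge n}L_j$ for $n\ge1$. Then $K_n\subseteq K_{n+1}$ and $w_n\in K_{n+1}-K_n$. Let $t_n$ be least such that $w_1,\ldots,w_n$ occur among $u_0,\ldots,u_{t_n-1}$.

On these $t_n$ words, $K_n$ agrees with a finite intersection of the $L_j$. Hence $v(K_n,t_n)\in\Lambda$. The sequences $v(K_n,t_n)$ and $v(K_{n+1},t_{n+1})$ differ at the position of $w_n$, which lies within both. At their first difference the second sequence has $\mathrm{in}$, since $K_n\subseteq K_{n+1}$. Thus the $v(K_n,t_n)$ descend, and they are arithmetical in $(w_n)$. □

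We order products $\Lambda\times W$ lexicographically, comparing first coordinates first. As usual, $\omega^\Lambda$ denotes the lexicographic order on all finite nonincreasing sequences over $\Lambda$, including the empty sequence.

**LEMMA 10** If $\Lambda$ and $W$ are available orders, so are $\Lambda\times W$ and $\omega^\Lambda$.

*Proof.* We have $(a,b)<(x,y)$ exactly when $a<x$, or $a\le x$ and $b<y$. Replacing $b<y$ by $b\le y$ expresses $(a,b)\le(x,y)$. So Lemma 6(b) and (c) give the product.

Next let $v=(a,\ldots,a)$ have length $t\ge0$. For $x\in\Lambda$,
$$v_i<x\iff u_i\in T_t\text{ or }a<x,\qquad v_i\le x\iff u_i\in T_t\text{ or }a\le x .$$
Also $v_i\le\bot$ holds exactly when $u_i\in T_t$, and $v_i<\bot$ is false. By Lemma 6(b) and (c), the family of profiles of constant sequences is available.

The intersection of finitely many profiles is the profile of the coordinatewise maximum of the padded sequences. A maximum of constant sequences is nonincreasing. Conversely, a nonempty nonincreasing sequence $(a_0,\ldots,a_{m-1})$ is the maximum of the constant sequences with value $a_i$ and length $i+1$, for $i<m$. By Lemma 6(a), the family of profiles of $\omega^\Lambda$ is available. Lemma 8 completes the proof. □

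## 5. Weakest Definitions of Finite Elasticity

**THEOREM 11** Finite elasticity is the weakest condition that is correct, fully closed and structural.

*Proof.* Finite elasticity is structural, and it has the other two properties by Lemma 3. Let $P$ be any condition with all three, and suppose some $C\in P$ has an elastic sequence. By Lemmas 9 and 10, there is an order $\Lambda$ with a descending sequence $a_0>a_1>\cdots$ such that $\Gamma=\omega^\Lambda$ is available.

First we show that $\Gamma$ is isomorphic to an order with a recursive descending sequence. Let $\Lambda_1$ consist of the elements above some $a_n$, and let $\Lambda_0$ consist of the others. Then $\Lambda_0$ lies below $\Lambda_1$, and $\Lambda_1$ is nonempty with no least element. Splitting each nonincreasing sequence into its entries from $\Lambda_1$ and its entries from $\Lambda_0$ gives an isomorphism of linear orders
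$$\Gamma\cong\omega^{\Lambda_1}\times\omega^{\Lambda_0}.$$
Neither this isomorphism nor its factors need be recursive.

The linear order $\omega^{\Lambda_1}$ has a least element and no greatest one. It is also dense. Indeed, if $v<y$, appending to $v$ an element of $\Lambda_1$ below all entries of $v$ and $y$ gives a sequence strictly between them.

Let $Q$ be the order of the nonnegative rationals. By Cantor's theorem on countable dense orders, $\omega^{\Lambda_1}\cong Q\cong Q\times Q$. Therefore
$$\Gamma\;\cong\;Q\times\omega^{\Lambda_0}\;\cong\;Q\times Q\times\omega^{\Lambda_0}\;\cong\;Q\times\Gamma .$$
Put $\Gamma'=Q\times\Gamma$. This is an order in the effective sense of Section 4. For any fixed $\gamma\in\Gamma$, it has the recursive descending sequence $(1,\gamma),(1/2,\gamma),(1/3,\gamma),\ldots$.

Next we show that $\Gamma'$ is available. By Lemma 6(c), applied with the formulas "$d\in A$", availability of $\Gamma$ is witnessed by a class $C_0\in P$ and an injective map $e$ with recursive range $E$. Hence $P$ contains
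$$G=C_0\wedge\{E\}=\{e(A)\mid A\text{ is a row of }\Gamma\}.$$
Choose a recursive bijection $e'$ from $\{<,\le\}\times\Gamma'$ onto $E$. Then
$$G'=\{e'(A)\mid A\text{ is a row of }\Gamma'\}$$
is an indexed family of recursive languages.

An isomorphism from $\Gamma$ to $\Gamma'$ induces a bijection $\iota$ from $\{<,\le\}\times\Gamma$ to $\{<,\le\}\times\Gamma'$ that carries the rows of $\Gamma$ onto the rows of $\Gamma'$. Let $\pi$ be $e'\circ\iota\circ e^{-1}$ on $E$ and the identity elsewhere. Then $\pi$ is a permutation of $\Sigma^*$ with $\pi(G)=G'$.

Since $P$ is structural, $G'\in P$. So $\Gamma'$ is available, contrary to Lemma 7. □

Without renaming, we can still remove one Turing jump at a time.

**THEOREM 12** Arithmetically finite elasticity is the weakest fully closed weakening of finite elasticity.

*Proof.* It is such a weakening by Lemma 3. Let $P$ be any other, and suppose some $C\in P$ has an arithmetical elastic sequence. By Lemma 9, some available order has an arithmetical descending sequence. Finitely many applications of the following claim then contradict Lemma 7.

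*Claim.* If an available order $\Lambda$ has a descending sequence $f$ recursive in $\emptyset^{(n+1)}$, then some available order has a descending sequence recursive in $X=\emptyset^{(n)}$.

By the limit lemma, $f(i)=\lim_s g(i,s)$ for a total $X$-recursive function $g$ with values in $\Lambda$. We may assume that $g(0,s)=f(0)$ for all $s$.

First we construct counters for the changes of $g$. There is a recursive tree $S$ of finite sequences of natural numbers whose only infinite path $p$ is Turing equivalent to $X$ (see [8]). Fix an oracle machine $\Phi$ computing $g$ from $p$. Consider the tree whose nodes are the empty sequence and the sequences
$$\bigl(i,(s_1,\sigma_1),\ldots,(s_m,\sigma_m)\bigr),\qquad m\ge0,$$
such that

- $s_1<\cdots<s_m$,
- $\sigma_1,\ldots,\sigma_m$ are nodes of $S$, each properly extending the previous one, and
- with oracle $\sigma_j$, the machine $\Phi$ halts within $|\sigma_j|$ steps on both $(i,s_j)$ and $(i,s_j+1)$, with different outputs.

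This tree is recursive and infinite. It has no infinite path: along one, the $\sigma_j$ would be initial segments of $p$, and $g(i,\cdot)$ would change infinitely often. So its Kleene–Brouwer order $W$ is a recursive well-order, in which proper extensions are smaller.

Identify $\{<,\le\}\times W$ recursively with $\Sigma^*$. The rows of $W$ then form a class of finite elasticity. Indeed, they are linearly ordered by inclusion, so the witnesses of an elastic sequence would strictly increase, and hence would be the rows of a descending sequence. Since $P$ is a weakening of finite elasticity, $W$ is available.

Let $c(i,s)$ be the node beginning with $i$ that lists all $s_j<s$ with $g(i,s_j)\ne g(i,s_j+1)$. Here each $\sigma_j$ in turn is the shortest initial segment of $p$ meeting the requirements. The function $c$ is $X$-recursive, and
$$c(i,s+1)=c(i,s)\ \text{ if } g(i,s+1)=g(i,s),\qquad c(i,s+1)<c(i,s)\ \text{ otherwise.}$$

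By Lemma 10, $\omega^{\Lambda\times W}$ is available. Let $\ell(s)$ be the largest $\ell\le s$ such that $g(0,s)>\cdots>g(\ell,s)$. Put
$$a(i,s)=\bigl(g(i,s),\,c(i+1,s)\bigr),$$
$$y_s=\bigl(a(0,s),\ldots,a(\ell(s),s),\,a(\ell(s),s)\bigr).$$
The last entry is deliberately repeated. Then $y_s\in\omega^{\Lambda\times W}$, and we show that $y_{s+1}\le y_s$.

Suppose first that $g(i+1,s+1)\ne g(i+1,s)$ for some $i\le\ell(s)$, and take the least such $i$. Then $g(j,s+1)=g(j,s)$ for all $j\le i$, so $\ell(s+1)\ge i$. The entries before position $i$ are unchanged. At position $i$ the first coordinate is unchanged and the counter drops. Hence $y_{s+1}<y_s$.

Otherwise the entries at positions $0,\ldots,\ell(s)$ are unchanged, and $\ell(s+1)\ge\ell(s)$. If $\ell(s+1)=\ell(s)$, then $y_{s+1}=y_s$. If $\ell(s+1)>\ell(s)$, the repeated entry is replaced by one with a smaller first coordinate, so $y_{s+1}<y_s$.

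Finally, $\ell(s)$ tends to infinity because $f$ descends. So $(y_s)$ takes infinitely many values. Deleting repetitions gives an $X$-recursive descending sequence, which proves the claim. □

The two theorems give converses to the theorem of Motoki and Shinohara for individual classes.

**COROLLARY 13** Let $C$ be a class.

(a) $C$ has finite elasticity if and only if every class obtained from $C$ and classes of finite thickness, by finitely many of the five operations and permutations of words that yield classes, is inferable.

(b) $C$ has arithmetically finite elasticity if and only if every class obtained from $C$ and classes of finite elasticity, by finitely many of the five operations, is inferable.

*Proof.* The forward implications follow from Lemma 3 and the fact that finite elasticity is structural. Conversely, if all the classes obtained are inferable, they form a condition containing $C$ to which Theorem 11 or Theorem 12 applies. □

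## 6. Discussion

Among structural conditions with the five closure properties, the definition in [13] is the weakest correct one. Theorem 11 characterizes it by requirements that do not mention elastic sequences. Theorem 4 shows that closure under unions would not be enough for this, and Theorem 12 shows exactly what happens when invariance under renaming is dropped.

Several tools come from earlier work. The maps in Lemma 6(c) are effective versions of those of Kanazawa [9] and Akama [1], which we reduce here to the usual operations on languages. The self-similarity used in Theorem 11 is familiar from pseudo-well-orderings [5]. Counting changes by a well-order goes back to Ershov [3]. Hirst [6] and Marcone and Montalbán [11] constructed particular orders for which exponentiation removes Turing jumps from descending sequences. The sequence $(y_s)$ in Theorem 12 adapts their idea to an arbitrary given order.

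We leave two questions open. One is whether there is a weakest structural correct condition when only unions are required. The other is whether the operation $C^\cap$ can be omitted from Theorem 11.

## References

[1] Akama, Y.: Set systems: order types, continuous nondeterministic deformations, and quasi-orders, Theoret. Comput. Sci., **412**, 6235–6251, 2011. arXiv:1106.5294.

[2] Angluin, D.: Inductive inference of formal languages from positive data, Inform. Contr., **45**, 117–135, 1980.

[3] Ershov, Yu. L.: On a hierarchy of sets, II, Algebra and Logic, **7**, 212–232, 1968.

[4] Gold, E. M.: Language identification in the limit, Inform. Contr., **10**, 447–474, 1967.

[5] Harrison, J.: Recursive pseudo-well-orderings, Trans. Amer. Math. Soc., **131**, 526–543, 1968.

[6] Hirst, J. L.: Reverse mathematics and ordinal exponentiation, Ann. Pure Appl. Logic, **66**, 1–18, 1994.

[7] Jain, S., Martin, E. and Stephan, F.: Robust learning of automatic classes of languages, Technical Report TRA4/10, National University of Singapore, 2010.

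[8] Jockusch, C. G. and McLaughlin, T. G.: Countable retracing functions and $\Pi^0_2$ predicates, Pacific J. Math., **30**, 67–93, 1969.

[9] Kanazawa, M.: A note on language classes with finite elasticity, Report CS-R9471, CWI, 1994.

[10] Kobayashi, S. and Yokomori, T.: On approximately identifying concept classes in the limit, Proc. 6th Workshop Algorithmic Learning Theory, 298–312, 1995.

[11] Marcone, A. and Montalbán, A.: The Veblen functions for computability theorists, J. Symbolic Logic, **76**, 575–602, 2011. arXiv:0910.5442.

[12] Moriyama, T. and Sato, M.: Properties of language classes with finite elasticity, Proc. 4th Workshop Algorithmic Learning Theory, 187–196, 1993.

[13] Motoki, T. and Shinohara, T.: Correct definition of finite elasticity, Technical Report RIFIS-TR-CS-28, Kyushu University, 1990.

[14] Rosenstein, J. G.: Linear Orderings, Academic Press, 1982.

[15] Wright, K.: Identification of unions of languages drawn from an identifiable class, Proc. 2nd Workshop Comput. Learning Theory, 328–333, 1989.
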